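# Iterated Logarithm Bounds for Arbitrary Fixed Designs and Worst-Case Minimal Penalties in Poisson Regression Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Poisson regression with a fixed number $p$ of deterministic covariates and optional offsets. We prove an almost sure upper bound for the maximized log-likelihood ratio of a correct model that requires no condition on the design. If the Fisher information grows at most polynomially, the bound is $(1+o(1))(\log\log n+\lfloor p/2\rfloor\log m_n)$, where $m_n$ counts influential observations with small means. For every $p\ge2$ there are designs with offsets that attain the bound, and in which it is the exact first-order penalty needed to exclude one redundant variable. When all eigenvalues of the information are of order $n$, the log-likelihood ratio obeys the law of iterated logarithm with constant one, provided that the means are bounded below or the maximal leverage $\xi_n$ tends to zero. Under the same eigenvalue condition the maximum likelihood estimator obeys such a law if $\xi_n^2\log\log n$ is bounded, and no diverging bound suffices.

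**Mathematics Subject Classifications:** 62F12, 62J12, 60F15

**Key Words and Phrases:** Law of iterated logarithm; Poisson regression; Likelihood ratio; Model selection; Minimal penalty; Upper bound theorem

## 1. Introduction

A penalized likelihood criterion excludes redundant variables almost surely only if its penalty dominates the pathwise fluctuations of the likelihood ratio. For Poisson regression, Qian [13] proved a law of iterated logarithm (LIL) for the maximum likelihood estimator (MLE) and showed that these fluctuations are $O(\log\log n)$. Strong consistency follows for penalties of order strictly between $\log\log n$ and $n$. The theory rests on seven design conditions, which require well-conditioned information and small leverages.

Related results are available for binomial responses [14], and for generalized linear models with bounded covariates and well-conditioned information [18]. Minimal penalties go back to Hannan and Quinn [7]; see [17] for linear regression and [5] for order estimation. Iterated logarithm laws for weighted and matrix-normed sums, with applications to least squares, are in [8, 9]. At a fixed sample size, Lerasle and Roche [11] analyze the Poisson MLE under Gaussian designs. Closest to our question is the work of Chardon, Pathak and Zhivotovskiy [1], who find the worst-case quantiles of the logistic likelihood ratio over all designs, at a fixed sample size and up to constant factors.

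Here we bound the Poisson likelihood ratio along the whole sample path for every deterministic design. The iterated logarithm has to be supplemented by one further term, and we show that the coefficients of both terms are best possible for designs with offsets and polynomially growing information. We also obtain the LIL of [13] for the MLE with its four leverage conditions replaced by a single weaker one, whose rate is optimal.

Section 2 fixes the framework and Section 3 states the results. The proofs occupy Section 4 and the appendix, and Section 5 describes what remains open.

## 2. Model Selection in Poisson Regression Model

Fix $p$. A *design* is a deterministic sequence of covariate vectors $x_i\in\mathbb R^p$ and known offsets $o_i\in\mathbb R$. Put $\mu_i(\beta)=\exp(o_i+x_i^\top\beta)$; the model of [13] has $o_i=0$. The responses $y_i$ are independent Poisson variables with means $\mu_i=\mu_i(\beta_0)$. The log-likelihood ratio of $\beta_0+h$ against $\beta_0$ and the Fisher information are
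$$L_n(h)=\sum_{i\le n}\{y_ix_i^\top h-\mu_i(e^{x_i^\top h}-1)\},\qquad I_n=\sum_{i\le n}\mu_ix_ix_i^\top .$$

A model is a set $\alpha\subseteq\{1,\dots,p\}$, of size $p_\alpha$. Let $\alpha_0$ be the support of $\beta_0$. We call $\alpha$ *correct* if $\alpha\supseteq\alpha_0$ and *wrong* otherwise. (If some variables are forced into every candidate, add them to $\alpha_0$.) Define
$$\Lambda_n(\alpha)=\sup\{L_n(\beta-\beta_0):\beta_j=0\text{ for }j\notin\alpha\},$$
and write $\Lambda_n$ for the full model. The supremum is always finite. When it is attained at a unique point, that point is the MLE $\hat\beta_n(\alpha)$.

A penalized likelihood criterion selects a minimizer of
$$-\Lambda_n(\alpha)+\mathrm{pen}_n(\alpha),$$
where the penalty may depend on the data. The unknown $\beta_0$ enters only through a term common to all models. For example, BIC has $\mathrm{pen}_n(\alpha)=\frac12p_\alpha\log n$. The criterion is *strongly consistent* if almost surely it selects $\alpha_0$ for all large $n$.

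## 3. Conditions and Main Results

Call observation $i\le n$ *influential at stage $n$* if some $h\in\mathbb R^p$ satisfies
$$|x_i^\top h|>1\quad\text{and}\quad\sum_{k\le n}\mu_k\min\{(x_k^\top h)^2,1\}\le\log^2n. \tag{1}$$
Let $m_n-1$ be the largest size of a set of such observations whose means add up to at most one. Then
$$1\le m_n\le1+\min\Big\{n,\ \max_{i\le n}\mu_i^{-1}\Big\}. \tag{2}$$
Our normalizing sequence is
$$r_n(\alpha)=\log v_n+\lfloor p_\alpha/2\rfloor\log m_n,\qquad v_n=\min\{n,\log(n+\operatorname{tr}I_n)\},$$
and $r_n$ is its value for the full model. If $\operatorname{tr}I_n$ grows at most polynomially, then $\log v_n=\log\log n+O(1)$.

The distance from the truth to the wrong models is measured by
$$\rho_n=\inf\Big\{\sum_{i\le n}\big(\sqrt{\mu_i(\beta)}-\sqrt{\mu_i}\big)^2:\ \beta\text{ is supported on a wrong model}\Big\}.$$

When $I_n$ is invertible, put $\xi_n^2=\max_{i\le n}x_i^\top I_n^{-1}x_i$. The following conditions are assumed only where they are named.

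**(A.1)** For some $b_1,b_2>0$ and all large $n$, the eigenvalues of $I_n$ lie in $[b_1n,b_2n]$.

**(A.2)** $\xi_n\to0$.

**(A.3)** $\xi_n^2\log\log n=O(1)$.

**(A.4)** $\inf_i\mu_i>0$.

Condition (A.1) is equivalent to (C.1)–(C.2) of [13]. Given (A.1), condition (C.3) there says that $\xi_n^2\log\log n\to0$, and (C.6) says that $\xi_n^2\log^2n\log\log n\to0$.

The latter forces $m_n=1$ for large $n$. Indeed, if (1) holds, shrink $h$ until $\max_{k\le n}|x_k^\top h|=1$; then $1\le\xi_n^2h^\top I_nh\le\xi_n^2\log^2n$. Also, (C.7) of [13] implies $\liminf\rho_n/n>0$, because $(e^{u/2}-1)^2$ increases along rays from zero and is at least $e^{-|u|}u^2/4$. So all the designs of [13] are covered below.

**Theorem 1.** *Assume (A.1) and (A.3), and let $\alpha$ be a nonempty correct model. Almost surely $\hat\beta_n(\alpha)$ exists for all large $n$, and there is a constant $d_\alpha\in(0,\infty)$ such that*
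$$\limsup_{n\to\infty}\frac{\|\hat\beta_n(\alpha)-\beta_0\|}{\sqrt{n^{-1}\log\log n}}=d_\alpha\quad a.s.$$
*If moreover $\xi_n^2\log\log n\to0$, then*
$$\limsup_{n\to\infty}\frac{\|I_n^{1/2}(\hat\beta_n(\alpha)-\beta_0)\|}{\sqrt{2\log\log n}}=1\quad a.s.$$

The first part of the next theorem is our main result.

**Theorem 2.** *Let $\alpha$ be a nonempty correct model.*

*(i) For every design and every $\beta_0$,*
$$\limsup_{n\to\infty}\frac{\Lambda_n(\alpha)}{\log v_n+\lfloor p_\alpha/2\rfloor\log m_n}\le1\quad a.s.$$

*(ii) Under (A.1) and either (A.2) or (A.4),*
$$\limsup_{n\to\infty}\frac{\Lambda_n(\alpha)}{\log\log n}=1\quad a.s.$$

When the MLE of a correct model exists, $\Lambda_n(\alpha)$ equals the Kullback–Leibler divergence of the fitted law from the true law, by Lemma 1(ii) below. Part (i) is therefore also a bound on the estimation error for arbitrary designs.

**Theorem 3.** *For every design and every wrong model $\alpha$,*
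$$\limsup_{n\to\infty}\frac{\Lambda_n(\alpha)+\rho_n}{r_n}\le2\quad a.s.$$
*Under (A.1) and (A.2), $r_n$ may be replaced by $\log\log n$.*

**Theorem 4.** *Let the design be arbitrary, and suppose that almost surely*
$$\liminf_{n\to\infty}\frac{\mathrm{pen}_n(\alpha)-\mathrm{pen}_n(\alpha_0)}{r_n(\alpha)}>1\quad\text{for every correct }\alpha\ne\alpha_0. \tag{3}$$
*Then almost surely correct models other than $\alpha_0$ are selected only finitely often. If also $r_n+\max_\alpha|\mathrm{pen}_n(\alpha)|=o(\rho_n)$ almost surely, the criterion is strongly consistent. Under (A.1) and (A.2), both $r_n(\alpha)$ and $r_n$ may be replaced by $\log\log n$.*

*Proof.* We have $\Lambda_n(\alpha_0)\ge0$. By Theorem 2 and (3), $\alpha_0$ eventually beats every other correct model. Under the additional condition, Theorem 3 gives $\Lambda_n(\alpha)\le-(1-o(1))\rho_n$ for wrong $\alpha$, while all penalties are $o(\rho_n)$. ∎

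For a penalty $c_np_\alpha$ and any $\varepsilon>0$, it follows from (2) that overfitting eventually stops in each of these cases:

- $c_n\ge(1+\varepsilon)\log\log n$, if (A.1) and (A.2) hold;
- $c_n\ge(1+\varepsilon)\log\log n$, if (A.4) holds and $\operatorname{tr}I_n$ grows at most polynomially;
- $c_n\ge(\lfloor p/2\rfloor+\varepsilon)\log n$, if $\operatorname{tr}I_n$ grows at most polynomially;
- $c_n\ge(\lfloor p/2\rfloor+1+\varepsilon)\log n$, for every design.

The last theorem concerns optimality.

**Theorem 5.** *(i) Let $p\ge2$. Let $g$ be nondecreasing with $1\le g(n)\le n$ and $g(2n)=O(g(n))$, and put*
$$\gamma_n=\log\log n+\lfloor p/2\rfloor\log g(n).$$
*There is a design with offsets, with polynomially bounded covariates, $1/g(n)\le\mu_n\le1$ and $p_{\alpha_0}=p-1$, such that almost surely*
$$\limsup_{n\to\infty}\frac{\Lambda_n}{r_n}=\limsup_{n\to\infty}\frac{\Lambda_n}{\gamma_n}=1 \tag{4}$$
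*and*
$$\limsup_{n\to\infty}\frac{\Lambda_n-\Lambda_n(\alpha_0)}{\gamma_n}=1. \tag{5}$$
*In this design the penalty $\kappa p_\alpha\gamma_n$ is strongly consistent for $\kappa>1$ and is not for $\kappa<1$. For odd $p$, (4) also holds for a design without offsets that satisfies the same bounds on covariates and means.*

*(ii) For every sequence $a_n\to\infty$ there is a design with $p=1$, no offsets and all $\mu_i=1$, which satisfies (A.1) and $\xi_n^2\log\log n=o(a_n)$, and for which the full-model MLE has*
$$\limsup_{n\to\infty}\frac{|\hat\beta_n-\beta_0|}{\sqrt{n^{-1}\log\log n}}=\infty\quad a.s.$$

The choices $g(n)=\max\{1,(\log n)^a\}$ for large $n$, with $a\ge0$, show that neither coefficient in Theorem 2(i) can be lowered. The choice $g(n)=n$ shows that, with offsets, BIC can fail to be strongly consistent even for polynomially bounded covariates.

## 4. Proof of the Results

For Theorem 2(i) we cover the relevant parameters by ellipsoidal shells, constructed by a variant of the ellipsoid method [6]. Their number produces the iterated logarithm. On each shell the observations split into a regular group and a group of small total mean.

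The regular group is handled by the method of mixtures [15]; see [10] for uniform mixtures in generalized linear models. For the other group we bound a Shtarkov sum [16] by counting cells of a random hyperplane arrangement, using the sampling argument of Clarkson and Shor [2]. The lower bound uses the polynomials behind the neighborliness of cyclic polytopes [4]. Closely related counting and polynomial devices are used for the fixed-sample logistic problem in [1].

Throughout, $q=\lfloor p/2\rfloor$. The constant $C$ may change from line to line, and in the lemmas it depends only on the dimension. Define
$$\phi(u)=ue^u-e^u+1,\qquad D_n(h)=\sum_{i\le n}\mu_i\phi(x_i^\top h).$$
Thus $D_n(h)$ is the Kullback–Leibler divergence of the law at $\beta_0+h$ from the true law. A superscript, as in $L_n^G$ or $D_n^G$, restricts the sum to $i\in G$.

**Lemma 1.** *(i) For real $u$ and $0\le s\le1$, we have $\phi(su)\le\phi(u)$ and*
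$$\phi(u)\ge\tfrac14\min(u^2,1),\qquad \tfrac12u^2e^{\min(u,0)}\le\phi(u)\le\tfrac12u^2e^{\max(u,0)},$$
$$e^u\le\phi(u)+2,\qquad u^2e^u\le(2+|u|)\phi(u).$$

*(ii) $L_n$ is concave and $L_n(h)=h^\top\nabla L_n(h)+D_n(h)$.*

*(iii) If $L_n(h)>t>0$, then some $s\in(0,1]$ satisfies $L_n(sh)>t$ and $D_n(sh)\le t$.*

The proof is in the appendix.

**Lemma 2.** *Let $t,U\ge1$. Let $G$ be a finite index set with $\|x_i\|\le U$ on $G$ and $\sum_G\mu_i\|x_i\|^2\le U^2t$. Put*
$$X=\sup\{L_n^G(h):n\ge1,\ \|h\|\le1,\ D_n^G(h)\le t\}.$$
*Then $P(X>s)\le C(U^2t)^{p/2}e^{-s}$ for all real $s$.*

*Proof.* The average $M_n$ of $e^{L_n^G}$ over the ball of radius 2 about the origin is a nonnegative martingale with mean one. Take $(n,h)$ as in the supremum, and let $\delta=(U^2t)^{-1/2}$. On the ball of radius $\delta$ about $h$, the Hessian of $L_n^G$ has norm at most
$$e\sum_{i\in G,\,i\le n}\mu_i\{\phi(x_i^\top h)+2\}\|x_i\|^2\le3eU^2t.$$
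The linear Taylor term averages to zero on this ball. Hence Jensen's inequality gives $M_n\ge(\delta/2)^p\exp\{L_n^G(h)-3e/2\}$. Now apply the maximal inequality $P(\sup_nM_n\ge a)\le1/a$. ∎

Given affine functions $f_1,\dots,f_M$ on a $d$-dimensional affine space, a *pattern of length $l\le M$* is a word $(\mathbf 1\{f_i(h)>0\})_{i\le l}$ realized by some $h$. Given an integer $k\ge1$, call a pattern *light* if it has at most $k$ ones.

**Lemma 3.** *(i) There are at most $C(k+1)^dM^{\lfloor d/2\rfloor}$ light patterns of any given length.*

*(ii) A family of light patterns, none of which is a prefix of another, has at most $C(k+1)^dM^{\lceil d/2\rceil}$ members.*

Part (i) is a form of the Clarkson–Shor bound [2]. Both parts are proved in the appendix.

**Lemma 4.** *Let $m,T\ge1$, and let $H$ be a set of at most $m$ indices with $\sum_H\mu_i\le T$. Let $Z$ be either*
$$\text{(a)}\ \ \sup_n\sup_{h\in F}L_n^H(h),\qquad\text{or}\qquad\text{(b)}\ \ \sup_{h\in\mathbb R^p}L_\infty^H(h),$$
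*where $F$ is an affine hyperplane and $L_\infty^H$ is the sum over all of $H$. Then $P(Z>s)\le CT^{2p}m^qe^{-s}$ for $s\le T$.*

*Proof.* We may assume that $s>0$ and $H\neq\emptyset$. Put $k=\lceil3T\rceil$. The exponential Markov inequality gives
$$P\Big(\sum_Hy_i>k\Big)\le e^{(e-1)T-k}\le e^{-s}.$$

A *word* $w$ is a possible value of an initial segment of $(y_i)_{i\in H}$. Let $P_h(w)$ be its probability under $\beta_0+h$.

In case (a), call $w$ *crossing* if $P_{h_w}(w)>e^sP_0(w)$ for some $h_w\in F$. Let $\mathcal W$ consist of the crossing words that have total at most $k$ and no shorter crossing prefix. In case (b), allow $h_w\in\mathbb R^p$, and let $\mathcal W$ consist of the crossing words of full length and total at most $k$. In both cases
$$P(Z>s)\le e^{-s}+e^{-s}\sum_{w\in\mathcal W}P_{h_w}(w). \tag{6}$$

Let $\Gamma_{i1}<\Gamma_{i2}<\cdots$, $i\in H$, be the arrival times of independent unit-rate Poisson processes, and set
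$$y_i(h)=\#\{j:\Gamma_{ij}<\mu_ie^{x_i^\top h}\}.$$
The vector $y(h)$ has law $P_h$. So the sum in (6) is the expected number of $w\in\mathcal W$ such that $y(h_w)$ begins with $w$.

Fix the arrival times. Order the at most $mk$ affine functions
$$f_{ij}(h)=x_i^\top h+\log(\mu_i/\Gamma_{ij}),\qquad i\in H,\ j\le k,$$
lexicographically. Encode each letter $w_i$ by $w_i$ ones followed by $k-w_i$ zeros. If $y(h_w)$ begins with $w$, then the code of $w$ is a light pattern, realized at $h_w$. The codes of the words in $\mathcal W$ are distinct, and none is a prefix of another.

Apply Lemma 3(ii) with $d=p-1$ in case (a), and Lemma 3(i) with $d=p$ in case (b). Since $\lceil(p-1)/2\rceil=q$, the number of such $w$ is at most $C(k+1)^p(mk)^q$ in both cases. ∎

The next lemma is the central estimate. For $t\ge1$ and a positive definite matrix $A$, put
$$T=16pt,\qquad Q_n(A)=\sum_{i\le n}\mu_i\min(x_i^\top A^{-1}x_i,1).$$
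Say that $n$ is *$(m,t)$-tame* if, whenever $Q_n(A)\le T$, at most $m$ indices $i\le n$ have $x_i^\top A^{-1}x_i>1$.

**Lemma 5.** *Let $m,t\ge1$ and $\lambda\ge e$.*

*(a) If $\mathcal N$ is a finite set of $(m,t)$-tame sample sizes with $\operatorname{tr}I_n\le\lambda$, then*
$$P\{L_n(h)>t\text{ for some }n\in\mathcal N,\ \|h\|\le\lambda\}\le Ct^Cm^qe^{-t}\log\lambda .$$

*(b) If $n$ is $(m,t)$-tame, then $P(\Lambda_n>t)\le Ct^Cm^qe^{-t}$.*

*Proof.* Let $N=\max\mathcal N$. Call $(n,h)$ *admissible* if $n\in\mathcal N$, $\|h\|\le\lambda$ and $D_n(h)\le t$. By Lemma 1(iii), only admissible pairs need be considered in (a).

*Step 1: a deterministic sequence of ellipsoids.* Put $\gamma=1/(4p)$ and $A_0=\lambda^{-2}\mathrm{Id}$. As long as $Q_N(A_j)>T$, let $n'$ be the least integer with $Q_{n'}(A_j)>T$, and define
$$W_j=\sum_{i\le n'}\frac{\mu_ix_ix_i^\top}{\max(1,x_i^\top A_j^{-1}x_i)},\qquad A_{j+1}=(1-\gamma)A_j+\frac{W_j}{Q_{n'}(A_j)}.$$
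Since $\operatorname{tr}(A_j^{-1}W_j)=Q_{n'}(A_j)$, we have $A_j^{-1/2}A_{j+1}A_j^{-1/2}=(1-\gamma)\mathrm{Id}+B$ with $B\succeq0$ and $\operatorname{tr}B=1$. Therefore
$$\tfrac34A_j\preceq A_{j+1}\preceq2A_j,\qquad\det A_{j+1}\ge2(1-\gamma)^p\det A_j\ge\tfrac32\det A_j.$$
Also $W_j/Q_{n'}(A_j)\preceq I_N/T\preceq\gamma\lambda\,\mathrm{Id}$, so $A_j\preceq\lambda\,\mathrm{Id}$ by induction. Comparing determinants, the procedure stops at some $j_0\le C\log\lambda$, and $Q_N(A_{j_0})\le T$.

For $j\ge j_0$ put $A_{j+1}=2A_j$. Since $A_{j_0}\succeq(3/4)^{j_0}\lambda^{-2}\mathrm{Id}$, there is $J$ with
$$j_0\le J\le Ct\log\lambda,\qquad\operatorname{tr}(A_J^{-1}I_N)\le e^{-t}. \tag{7}$$

*Step 2: the covering.* For an admissible pair $(n,h)$ we claim that
$$h^\top A_jh\le1\ \text{ and }\ Q_n(A_j)>T\quad\Longrightarrow\quad h^\top A_{j+1}h\le1. \tag{8}$$
The second hypothesis gives $j<j_0$ and $n'\le n$. The first gives $(x_i^\top h)^2\le x_i^\top A_j^{-1}x_i$. Hence
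$$h^\top W_jh\le\sum_{i\le n}\mu_i\min\{(x_i^\top h)^2,1\}\le4D_n(h)\le\gamma T,$$
which proves (8).

Now $h^\top A_0h\le1$. Consider the first $j<J$, if there is one, with $h^\top A_{j+1}h>1$. By (8) and $A_{j+1}\preceq2A_j$, every admissible pair satisfies either $h^\top A_Jh\le1$ or, for some $j<J$,
$$\tfrac12<h^\top A_jh\le1\quad\text{and}\quad Q_n(A_j)\le T. \tag{9}$$

*Step 3: one shell.* Fix $j<J$ for which (9) occurs. Replace $x_i$ by $A_j^{-1/2}x_i$ and $h$ by $A_j^{1/2}h$. Let $n^*$ be the largest $n\in\mathcal N$ with $Q_n(A_j)\le T$. Split $\{1,\dots,n^*\}$ into $H=\{i:\|x_i\|>1\}$ and its complement $G$. Then
$$|H|\le m,\qquad\sum_H\mu_i\le T,\qquad\sum_G\mu_i\|x_i\|^2\le T.$$
In particular Lemma 2 applies to $G$ with $U=4\sqrt p$.

Suppose that an admissible pair satisfies (9) and $L_n(h)>t$. Then $(2p)^{-1/2}<\|h\|_\infty\le1$. Choose $s\in(e^{-1/t},1]$ such that $\|sh\|_\infty=e^{-l/t}$ for an integer $l$. Since $0\le l\le1+t\log(2p)$, the point $sh$ lies in one of at most $Ct$ fixed hyperplanes $F=\{u:u_a=\pm e^{-l/t}\}$. Moreover $D_n(sh)\le t$, and concavity gives
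$$L_n(sh)\ge sL_n(h)>t-1.$$
Thus $X+Z>t-1$, where $X\ge0$ is the variable of Lemma 2 and $Z$ is that of Lemma 4(a) for $F$. These variables are independent, so
$$P(X+Z>t-1)\le P(X>t)+\sum_{l=0}^{\lceil t\rceil}P(X>l-1)P(Z>t-1-l)\le Ct^Cm^qe^{-t}. \tag{10}$$

*Step 4: the last ellipsoid.* Make the same change of coordinates with $A_J$, and split $\{1,\dots,N\}$ in the same way. By (7), $\sum_H\mu_i\le e^{-t}$. So with probability at least $1-e^{-t}$ all counts in $H$ vanish, and then $L_n^H(h)\le\sum_H\mu_i\le1$ for all $n$ and $h$. On that event, an admissible pair with $h^\top A_Jh\le1$ and $L_n(h)>t$ forces $X>t-1$, whose probability is bounded by Lemma 2. Adding (10) over the hyperplanes and over $j<J$ proves (a).

*Step 5: a single sample size.* Take $\mathcal N=\{n\}$ and $\lambda\ge\max(e,\operatorname{tr}I_n)$. By (8), every admissible pair has $h^\top A_{j_0}h\le1$. Split the observations according to $A_{j_0}$, and use (10) with $Z$ from Lemma 4(b). The resulting bound does not involve $\lambda$, and letting $\lambda\to\infty$ proves (b). ∎

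**Proof. (Theorem 2(i))** Deleting covariates outside a correct model increases neither $v_n$ nor $m_n$, so we may treat the full model.

We first restrict the size of $h$. Let $V$ be the span of $\{x_i:y_i\ge1\}$. It has countably many possible values, so it suffices to work on an event $\{V=V_0\}$ of positive probability. On this event all counts with $x_i\notin V_0$ vanish. Since its probability is positive,
$$c_0=\sum_{i:\,x_i\notin V_0}\mu_i<\infty.$$
Form a new design by replacing every $x_i\notin V_0$ by $0$ and keeping all means. Mark its quantities by primes. On $\{V=V_0\}$ we have $L_n\le L_n'+c_0$, and $L_n'(h)$ depends only on the projection of $h$ onto $V_0$.

The $i$th term of $L_n'$ is at most
$$y_i\log(y_i/\mu_i)-y_i+\mu_i\le z_i:=(y_i-\mu_i)^2/\mu_i.$$
As $Ez_i=1$, the series $\sum z_i/i^2$ converges, and so $\sum_{i\le n}z_i=O(n^2)$ almost surely. A term with $y_i\ge1$ is also at most $C_i-|x_i^\top h|$ for some finite random $C_i$, and finitely many of these $x_i$ span $V_0$. Hence, for some random $c>0$,
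$$L_n'(h)\le O(n^2)-c\|h\|\quad\text{uniformly in }h\in V_0.$$
It follows that, almost surely on $\{V=V_0\}$ and for large $n$,
$$\Lambda_n\le c_0+\sup_{\|h\|\le n^3}L_n'(h). \tag{11}$$

Next we check tameness. Suppose that $T+c_0\le\log^2n$ and $Q_n'(A)\le T$. If $i\le n$, $x_i\in V_0$ and $x_i^\top A^{-1}x_i>1$, then
$$h=A^{-1}x_i/(x_i^\top A^{-1}x_i)^{1/2}$$
satisfies (1), by the Cauchy–Schwarz inequality. So all such $i$ are influential. Their means add up to at most $T$, whereas the means of any $m_n$ influential observations add up to more than one. Thus $n$ is $((T+1)m_n,t)$-tame for the new design.

Fix $\varepsilon\in(0,1)$. For integers $a\ge1$ and $b\ge0$, let
$$\mathcal N_{ab}=\{n\ge n_0:\lceil\log v_n\rceil=a,\ \lceil q\log m_n\rceil=b\},\qquad t=(1+\varepsilon)(a+b).$$
Each class is finite because $v_n\ge\log n$. On it, $t\le(1+\varepsilon)(r_n+2)\le C\log n$. So if $n_0$ is large, all members of every class are $(m,t)$-tame, for some $m$ with $m^q\le(T+1)^qe^b$.

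Apply Lemma 5(b) to each of the members with $n\le e^a$. The other members have $\log(n+\operatorname{tr}I_n)\le e^a$, and to them we apply Lemma 5(a) with $\lambda=\exp(3e^a)$. This gives
$$P\{L_n'(h)>t\text{ for some }n\in\mathcal N_{ab},\ \|h\|\le n^3\}\le C(a+b)^Ce^{-\varepsilon(a+b)}.$$
The right side is summable over $a$ and $b$. By the Borel–Cantelli lemma and (11), $\Lambda_n\le c_0+(1+\varepsilon)(r_n+2)$ for all large $n$. Since $r_n\ge\log\log n\to\infty$ and $\varepsilon$ is arbitrary, the result follows. ∎

**Proof. (Theorem 2(ii))** Under (A.1), for large $n$,
$$\max_{i\le n}\|x_i\|^2\le b_2n\xi_n^2. \tag{12}$$
Both (A.1) and (12) survive the deletion of covariates, so we again treat the full model.

*Upper bound.* Under (A.4), $m_n$ is bounded and part (i) applies. Assume (A.2) instead. Fix $\varepsilon>0$ and an integer $\theta\ge2b_2/b_1$, so that $I_{\theta^j}-I_{\theta^{j-1}}\succeq\frac12b_1\theta^j\,\mathrm{Id}$ for large $j$. Define
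$$t_k=(1+\varepsilon)\log k,\qquad\eta_k=\max\Big\{t_k^{-1/2},\ \sqrt{b_2}\sup_{n\ge\theta^{k/2}}\xi_n\Big\},$$
$$J_k=\lfloor8\eta_k^2t_k/b_1\rfloor,\qquad\delta_k=\theta^{(J_k-k)/2}/\eta_k.$$
Then $\eta_k\to0$ and $J_k=o(\log k)$. We claim that, for large $k$,
$$\|h\|\ge\delta_k\quad\Longrightarrow\quad D_{\theta^k}(h)>t_k. \tag{13}$$

For $k-J_k\le j\le k$, shrink $h$ to a vector $h'$ of length $\theta^{-j/2}/\eta_k$. By (12), $|x_i^\top h'|\le1$ for $i\le\theta^j$. By Lemma 1(i), the indices $\theta^{j-1}<i\le\theta^j$ therefore contribute at least
$$\tfrac14h'^\top(I_{\theta^j}-I_{\theta^{j-1}})h'\ge b_1/(8\eta_k^2)$$
to $D_{\theta^k}(h)$. Adding these $J_k+1$ contributions proves (13).

Apply Lemma 2 to the covariates $\delta_kx_i$, $i\le\theta^{k+1}$, with $t=t_k$. Its hypotheses hold with $U^2=(1+pb_2)\theta^{J_k+1}=k^{o(1)}$. Together with Lemma 1(iii) and (13), it yields
$$P\Big(\max_{\theta^k<n\le\theta^{k+1}}\Lambda_n>t_k\Big)\le k^{-1-\varepsilon+o(1)}. \tag{14}$$
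The Borel–Cantelli lemma gives the upper bound.

*Lower bound.* By varying only one coordinate we may assume $p=1$. Under either hypothesis, $\max_{i\le n}|x_i|=O(\sqrt n)$. Fix $\varepsilon\in(0,1)$, and put $n_k=k^{2k}$, $B_k=(n_{k-1},n_k]$ and $\tau_k=(1-\varepsilon)\log k$.

For large $k$, the covariates of one sign in $B_k$ carry information at least $b_1n_k/4$. Since $\phi(u)\ge u^2/2$ for $u\ge0$, there is $h_k$ of that sign with
$$D_{n_k}^{B_k}(h_k)=\tau_k,\qquad h_k^2\le C\tau_k/n_k.$$

Let $Y_k=L_{n_k}^{B_k}(h_k)$. Under $\beta_0+h_k$ it has mean $\tau_k$, and by Lemma 1(i) its variance is
$$\sum_{B_k}\mu_ie^{x_ih_k}(x_ih_k)^2\le(2+C\sqrt{\tau_k})\tau_k=o(\tau_k^2).$$
So for large $k$ the event $|Y_k-\tau_k|\le\varepsilon\tau_k$ has probability at least $1/2$ under $\beta_0+h_k$. Its true probability is then at least $\frac12e^{-(1+\varepsilon)\tau_k}\ge1/(2k)$. These events are independent, so infinitely many of them occur almost surely.

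The mean and the variance of $L_{n_{k-1}}(h_k)$ are both $O(k^{-2}\log k)$, so this variable tends to zero almost surely. Hence $\Lambda_{n_k}\ge(1-\varepsilon)^2\log k-o(1)$ infinitely often. Since $\log\log n_k\sim\log k$, the lower bound follows. ∎

**Proof. (Theorem 1)** We treat the full model and keep the notation of (13). Let $\theta^k<n\le\theta^{k+1}$. Under (A.3) the integers $J_k$ are bounded, so $\delta_k\le C\sqrt{n^{-1}\log\log n}$.

By (13) and (14), almost surely for large $n$ we have $L_n(h)\le t_k<D_n(h)$ on the sphere $\|h\|=\delta_k$. By Lemma 1(ii), the radial derivative of $L_n$ is negative there. The strictly concave function $L_n$ therefore has a unique maximizer $\hat h_n=\hat\beta_n-\beta_0$, and $\|\hat h_n\|<\delta_k$.

On this ball, (12) gives $\max_{i\le n}|x_i^\top h|\le\omega_n:=C\xi_n\sqrt{\log\log n}=O(1)$. Since $\Lambda_n=D_n(\hat h_n)$, Lemma 1(i) yields
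$$\tfrac12e^{-\omega_n}\hat h_n^\top I_n\hat h_n\le\Lambda_n\le\tfrac12e^{\omega_n}\hat h_n^\top I_n\hat h_n.$$
By Theorem 2(ii), the first upper limit in Theorem 1 is positive and finite, and the second assertion holds when $\omega_n\to0$.

It remains to show that the upper limit is nonrandom. Replace $y_1,\dots,y_j$ by zeros. The law of the new sequence is the original law conditioned on an event of positive probability. So its maximizer $\tilde h_n$ also lies in the ball for large $n$. We have $\nabla L_n(\tilde h_n)=\sum_{i\le j}y_ix_i$, and $-\nabla^2L_n\succeq e^{-\omega_n}b_1n\,\mathrm{Id}$ on the ball. Hence $\|\hat h_n-\tilde h_n\|=O(1/n)$. For every $j$, the upper limit thus agrees almost surely with a function of $(y_i)_{i>j}$, and Kolmogorov's zero–one law applies. ∎

**Proof. (Theorem 3)** Direct expansion gives
$$L_n(h)=2L_n(h/2)-\sum_{i\le n}\mu_i(e^{x_i^\top h/2}-1)^2.$$
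Thus $\Lambda_n(\alpha)\le2\Lambda_n-\rho_n$ for every wrong $\alpha$, and Theorem 2 applies. ∎

**Proof. (Theorem 5(i))** *The design.* If $\log g(n)=O(\log\log n)$, let $n_k=k^k$. Otherwise choose integers $n_k\ge n_{k-1}^2\ge4$ with $\log g(n_k)/\log\log n_k\to\infty$. Put
$$g_k=\lfloor g(n_k)\rfloor,\qquad M_k=\lfloor\log k\rfloor,\qquad N_k=g_kM_k.$$
In both cases, for large $k$, we have $n_k\ge kn_{k-1}$, and $N_k$ is at most a fixed power of $n_k/n_{k-1}$. So for a sufficiently large constant $c$, the numbers $R_k=n_k^c$ eventually satisfy
$$R_k\ge k^2N_k^p(n_k+k^2R_{k-1}). \tag{15}$$
Since $N_k\le n_k\log k$ and $g(2n)=O(g(n))$, we also have
$$M_k+q\log g_k\sim\gamma_n\quad\text{uniformly for }n_k\le n\le n_k+N_k. \tag{16}$$

For each large $k$, *block $k$* consists of the observations $n_k+j$, $1\le j\le N_k$. They have mean $1/g_k$ and covariates
$$x_{n_k+j}=R_k\big(1,\ s_j-\tfrac12,\ s_j^2-\tfrac13,\ \dots,\ s_j^{p-1}-\tfrac1p\big)^\top,\qquad s_j=j/N_k.$$
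All other observations have mean one, and their covariates cycle through the coordinate vectors. Take $\beta_0=(0,1,\dots,1)^\top$ and $o_i=\log\mu_i-x_i^\top\beta_0$.

The required bounds on covariates and means hold, so $r_n\le\gamma_n+O(1)$ by (2). For large $k$, the blocks before block $k$ end by time $n_k/2$. Hence at least $n/(C\log n)$ of the first $n$ observations lie outside the blocks. In a wrong model some coordinate of $\beta-\beta_0$ equals $-1$, and therefore
$$\rho_n\ge n/(C\log n)\quad\text{for large }n. \tag{17}$$

*The earlier observations.* Let $B_k=\sum_{i\le n_k}(y_i+\mu_i)\|x_i\|$. Then $EB_k\le C(n_k+k^2R_{k-1})$. By (15), $\sum_kB_kN_k^p/R_k$ has finite mean, so
$$B_kN_k^p/R_k\to0\quad a.s.$$

On block $k$ we have $x_{n_k+j}^\top h=f(s_j)$. Here $h\mapsto f$ is a linear bijection onto the polynomials of degree less than $p$, and $\|h\|\le C\|f\|/R_k$, where $\|f\|$ is the supremum norm on $[0,1]$. The model $\alpha_0$ corresponds to $\int_0^1f=0$.

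Since $e^u-1\ge u$, almost surely for large $k$,
$$L_{n_k}(h)\le B_k\|h\|\le\|f\|\quad\text{for all }h. \tag{18}$$
If $\|f\|\le2N_k^p$, then (15) gives $\max_{i\le n_k}|x_i^\top h|\le1$ for large $k$, and so
$$|L_{n_k}(h)|\le2B_k\|h\|=o(1). \tag{19}$$

*The favorable event.* Divide block $k$ into $M_k$ consecutive groups of size $g_k$. Each group has total mean one. Let $E_k$ be the event that each of the last $q$ groups has total count one and that all other counts in the block vanish. These events are independent and $P(E_k)=e^{-M_k}\ge1/k$, so infinitely many of them occur almost surely.

On $E_k$, let $j_1<\dots<j_q$ be the positions of the nonzero counts, and put $n=n_k+j_q$. Then
$$L_n(h)-L_{n_k}(h)=\sum_{l=1}^qf(s_{j_l})-\frac1{g_k}\sum_{j\le j_q}(e^{f(s_j)}-1). \tag{20}$$

*The full model.* Take
$$f(s)=\log g_k-N_k^{2q}(s_{j_q}-s)\prod_{l<q}(s-s_{j_l})^2.$$
This polynomial has degree $2q-1<p$ and norm at most $2N_k^p$. It equals $\log g_k$ at the points $s_{j_l}$, and is at most $\log g_k-N_k$ at every other $s_j$ with $j\le j_q$. Since $j_q/g_k\ge M_k-1$, (19) and (20) give
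$$\Lambda_n\ge q\log g_k+M_k-q-2-o(1). \tag{21}$$

*The true model.* For a Lipschitz function $F$ on $[0,1]$,
$$\frac1{g_k}\sum_{j\le j_q}F(s_j)=M_k\int_0^1F+O(\|F\|+\operatorname{Lip}F).$$
By compactness, there is $c'>0$ such that $\int_0^1f_+^2\ge2c'\|f\|^2$ for all polynomials $f$ of degree less than $p$ with integral zero. Use $e^u-1\ge u+u_+^2/2$ in (20), apply the last display to $f$ and $f_+^2$, and add (18). For every $h$ supported on $\alpha_0$ and large $k$, this gives
$$L_n(h)\le C\|f\|-(c'M_k-C)\|f\|^2\le O(1/M_k).$$
Thus $\Lambda_n(\alpha_0)\to0$ along these sample sizes.

Combining this with (16), (21) and Theorem 2(i) proves (4) and (5). For $\kappa>1$, Theorem 4 and (17) give strong consistency. For $\kappa<1$, (5) shows that the full model beats $\alpha_0$ infinitely often.

Finally, let $p$ be odd. Carry out the construction in dimension $p-1$, which has the same $q$. Then turn the offset into a $p$th covariate with coefficient one. The means are unchanged, the covariates remain polynomially bounded, and $\Lambda_n$ does not decrease. Hence (4) still holds. ∎

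**Proof. (Theorem 5(ii))** Choose nondecreasing positive integers $J_k\to\infty$ with
$$J_{k+1}\le J_k+1,\qquad J_k=o(\log k),\qquad J_k=o\big(\inf_{n\ge4^k}a_n\big).$$
Put $\nu_k=\lfloor\log k/(3J_k)\rfloor$ and $z_k=2^k/\sqrt{\nu_k}$. Then $\nu_k\to\infty$ and $z_{k+1}/z_k\to2$.

Let $\beta_0=0$. For each large $k$, give the observations $4^k+1,\dots,4^k+\nu_k$ the covariate $z_k$. Give all other observations the covariate $0$. For $4^k<n\le4^{k+1}$ and large $k$, we have $4^{k-1}\le I_n\le\frac43\,4^k$ and $\xi_n^2\le4/\nu_k$. So (A.1) holds and $\xi_n^2\log\log n=O(J_k)=o(a_n)$.

Let $Y_k$ be the total count of the $k$th group. Since $P(Y_k>3\log k)\le e^{(e-1)\nu_k}k^{-3}\le k^{-2}$, almost surely
$$\sum_{j\le k}z_jY_j=O(z_k\log k).$$
The event $Y_{k+1}=\dots=Y_{k+J_k}=0$ has probability at least $(2k)^{-1/3}$. Along large perfect squares $k$, these events are independent and their probabilities have infinite sum. So infinitely many of them occur almost surely.

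On such an event put $k'=k+J_k$ and $n=4^{k'+1}$, and note that $J_{k'}\le2J_k$. The MLE exists once some $Y_j$ is positive. It solves $\sum_{j\le k'}\nu_jz_je^{z_j\hat\beta_n}=\sum_{j\le k}z_jY_j$, and hence
$$e^{z_{k'}\hat\beta_n}=O\Big(\frac{z_k\log k}{z_{k'}\nu_{k'}}\Big)=O\big(J_k(2/3)^{J_k}\big).$$
Thus $z_{k'}|\hat\beta_n|\ge J_k/3$ for large $k$, which gives
$$\sqrt n\,|\hat\beta_n|\ge\tfrac23J_k\sqrt{\nu_{k'}}\ge C^{-1}\sqrt{J_k\log k}.$$
Since $\log\log n\sim\log k$ and $J_k\to\infty$, the claim follows. ∎

## 5. Discussion

Poor conditioning and high leverage do not by themselves raise the required penalty above $\log\log n$. With polynomially growing information, a larger penalty is needed only when many influential observations have small means. The estimator is more sensitive than the likelihood ratio: in the design of Theorem 5(ii) the likelihood ratio obeys its exact LIL, while the MLE misses the rate $\sqrt{n^{-1}\log\log n}$.

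The results extend by conditioning to random covariates, provided that the responses follow the model given the whole covariate sequence. For i.i.d. covariates without offsets, (A.1) and (A.2) hold almost surely if $E\|x\|^2<\infty$ and $E(e^{x^\top\beta_0}xx^\top)$ is finite and positive definite. This is weaker than the moment generating function assumption in [13]. Adaptive designs and growing dimension are not covered.

The sharpness in Theorem 5(i) is a worst-case statement, and Theorem 2(i) need not be an equality for a given design. We have not determined the best coefficient of $\log m_n$ when offsets are forbidden and $p$ is even, or when the design must contain an intercept. Nor do we claim that the constant $\lfloor p/2\rfloor+1$ is optimal for designs of unrestricted growth. The boundary case $\kappa=1$ is also left open.

## Appendix

**Proof. (Lemma 1)** (i) We have $\phi'(u)=ue^u$ and $\phi(u)=u^2\int_0^1ve^{uv}\,dv$. These formulas give the monotonicity along rays and the two-sided bound. They also give $\phi(u)\ge\phi(-1)\min(u^2,1)$, and $\phi(-1)=1-2/e>1/4$.

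The function $e^u-\phi(u)$ has its maximum $e-1$ at $u=1$. The last inequality follows for $u\le0$ from the two-sided bound. For $u\ge0$, the difference
$$(2+u)\phi(u)-u^2e^u=(u-2)e^u+u+2$$
vanishes at zero and has derivative $\phi(u)\ge0$.

(ii) This follows by differentiating $L_n$.

(iii) The function $G(s)=(L_n(sh)-t)/s$ is positive at $s=1$ and tends to $-\infty$ as $s\downarrow0$. At a point where it attains its maximum on $(0,1]$, we therefore have $G(s)>0$ and $G'(s)\ge0$. By (ii), $G'(s)=(t-D_n(sh))/s^2$. ∎

**Proof. (Lemma 3)** We use the following consequence of McMullen's upper bound theorem [12] (see also [3]): a polyhedron in $\mathbb R^d$ defined by at most $M$ linear inequalities, where $M\ge1$, has at most $C_dM^{\lfloor d/2\rfloor}$ vertices. The unbounded case reduces to the bounded one by intersecting with a large simplex.

(i) It suffices to count patterns of length $M$, and we may assume $M\ge d\ge1$. Choose one point realizing each light pattern. Subtract a small positive constant from every $f_i$, so that none vanishes at a chosen point and the patterns are unchanged. Then perturb the functions slightly, so that their zero sets are hyperplanes in general position.

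The chosen points now lie in distinct open cells of the arrangement. The closure of each of these cells has a vertex, and at that vertex at most $k$ of the $f_i$ are positive. Each vertex belongs to the closures of $2^d$ cells, so it suffices to count such vertices.

Retain each index independently with probability $1/(k+1)$, and consider the polyhedron
$$\{h:f_i(h)\le0\text{ for all retained }i\}.$$
A vertex of the above kind is a vertex of this polyhedron if its $d$ defining indices are retained and the indices that are positive at it are not. This has probability at least
$$(k+1)^{-d}\Big(1-\frac1{k+1}\Big)^k\ge e^{-1}(k+1)^{-d}.$$
Taking expectations shows that there are at most $eC_d(k+1)^dM^{\lfloor d/2\rfloor}$ such vertices.

(ii) The light patterns form a binary tree under the prefix order. A family as in the statement has no more members than the tree has leaves. The number of leaves is one plus the number of nodes with two children. For $d=0$ there are no such nodes.

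Let $d\ge1$, and suppose that a pattern of length $l$ has two children. The set realizing it is convex, and meets both $\{f_{l+1}>0\}$ and $\{f_{l+1}\le0\}$. So $f_{l+1}$ is nonconstant, and the pattern is realized on the hyperplane $\{f_{l+1}=0\}$. By (i) in dimension $d-1$, there are at most $C(k+1)^{d-1}M^{\lfloor(d-1)/2\rfloor}$ such patterns for each $l<M$. Summing over $l$ and using $1+\lfloor(d-1)/2\rfloor=\lceil d/2\rceil$ completes the proof. ∎
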